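\documentclass[11pt,a4paper]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\wrap}[1]{\left| #1\right|_{\T}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{\roman{enumi})}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
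\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Dimension-free Ingham and Kadec theorems for multivariate Vandermonde matrices with weakly coupled nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Vandermonde matrices with $N^d$ frequencies in a cube and nodes on the $d$-dimensional torus that are separated by $q$ in the maximum norm.
Known lower bounds for the smallest singular value ask $qN$ to grow at least like $\log d$.
We show that $d$ can be replaced by $1+\Delta$, where the coupling $\Delta$ of the node set measures how far the other coordinates of a node move when one coordinate is exchanged.
If $qN\ge 22+3.1\log(1+\Delta)$, the smallest singular value is at least $(N/3)^{d/2}$.
Node sets of bounded coupling, which need not have any product structure, thus satisfy an Ingham inequality whose separation constant does not depend on the dimension.
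For square matrices, the same method gives a Kadec theorem with an absolute constant for grid perturbations whose summed oscillations along axis-parallel lines are small.
For arbitrary separated sets we only have $\Delta\le d-1$, and our condition remains logarithmic in $d$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Prony's method and the subspace methods derived from it recover point sources from low frequency Fourier data.
Their success and their sensitivity to noise are governed by the rank and the smallest singular value of a Vandermonde matrix.
In one variable, $N$ consecutive frequencies resolve all node sets of separation $q$ as soon as $qN>1$, and the smallest singular value is at least $(N-1/q)^{1/2}$, see \cite{In1936,Mo2015,AuBo2019}.

In $d$ variables, the sufficient conditions deteriorate with the dimension.
The required size of $qN$ is of order $d$ in \cite{KuPo2007,Li2024}, of order $\sqrt d$ in \cite{KoLo2005,PoTa2013}, and of order $\log d$ in \cite{KuMoPeOh2018}.
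Kunis, Nagel and Strotmann \cite{KuNaSt2022} made the logarithmic result quantitative.
Each of these proofs uses one localizing function for all node sets, and this appears to force an unbounded constant, see \cite[Rem.~2.6]{KuMoPeOh2018} and \cite{OlUl2012}.
Cartesian products of univariate sets, in contrast, need only $qN>1$.
The theory of perturbed grids shows the same split.
Kadec's constant $1/4$ \cite{Ka1964} is valid in every dimension for perturbations of product form \cite{FaZa1995,SuZh1999}, while general perturbations have to be of order $1/d$, cf.~\cite{Ba2010}.

In this paper, we show that the dimension can be replaced by a local quantity, the coupling $\Delta$ between the coordinates of the nodes.
It vanishes for product sets and never exceeds $d-1$.
It is bounded, for example, if a grid is displaced by a fixed fraction of its mesh size in such a way that each index influences a bounded number of coordinates.
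The influences may form cycles and may vary from node to node.
The main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:main}, gives full rank for $qN\ge 11+1.6\log(1+\Delta)$, together with lower bounds for the smallest singular value of the same form as for equispaced nodes.
A second result, Theorem~\ref{thm:kadec}, treats the critical density.
A perturbed grid gives an invertible square Vandermonde matrix, or a Riesz basis of exponentials on the cube, if in each coordinate direction the oscillations of the components of the perturbation sum to at most $1/11$.
We do not decide whether a dimension-free separation constant suffices for \emph{all} node sets.

Both proofs rest on one observation.
If the evaluation operator is invertible, it conjugates $d$ commuting families of univariate operators into operators on the data.
Weak coupling yields an inequality for the largest norm $m$ of these operators that does not contain the dimension, namely $m\le\e^{\delta m}$ in the first case.
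Along a deformation, $m$ therefore stays bounded and invertibility cannot be lost, although the condition number may become exponentially large in $d$.
The hypothesis is modelled on Dobrushin's influence condition \cite{Do1968}, and the inequality resembles the criteria in the Lov\'asz local lemma \cite{ErLo1975} and in cluster expansions \cite{KoPr1986}.
None of these results is used.

\section{Preliminaries and previous results}
\label{sec:preliminaries}

Let $\T:=\R/\Z$ and let $\wrap{a}:=\min_{\ell\in\Z}|a+\ell|$ be the wrap-around distance.
Throughout, $0<q\le 1/2$.
A finite set $\Omega\subset\T^d$ of cardinality $M$ is called \emph{$q$-separated} if $\max_s\wrap{t_s-t'_s}\ge q$ for all distinct $t,t'\in\Omega$.
Equivalently, the open cubes
\[
Q_t:=\{x\in\T^d:\ \wrap{x_s-t_s}<q/2,\ s=1,\dots,d\},\qquad t\in\Omega,
\]
are pairwise disjoint.
For $N\in\N$, we study the Vandermonde matrix
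\begin{equation}\label{eq:A}
A:=A_N(\Omega):=\left(\e^{2\pi\ii\nu\cdot t}\right)_{t\in\Omega,\ \nu\in\{0,\dots,N-1\}^d}\in\C^{M\times N^d}.
\end{equation}
We write $\smin(A)$ and $\smax(A)$ for the minimum and the maximum of $\norm{A^*u}_2$ over all unit vectors $u\in\C^M$, and $\cond(A):=\smax(A)/\smin(A)$.
The following known results serve for comparison.

\begin{thm}[{\cite[Thms.~2.1 and 3.5]{KuNaSt2022}}]\label{thm:known}
Let $\Omega$ be $q$-separated and $qN>1$.
\begin{enumerate}
\item We have $\smax(A)\le(N+1/q)^{d/2}$.
\item If $1/q\in\N$ and $\Omega=(q\Z/\Z)^d$, then $\smin(A)=(\lfloor qN\rfloor/q)^{d/2}$.
\item If $q(N-1)\ge(8\log d+14)/\pi$, then
\[
\smin(A)\ge\frac1{\sqrt2}\left(\frac{\sqrt2\,(N-1)}{3\e^2\sqrt{1+\log d}}\right)^{d/2}.
\]
\end{enumerate}
\end{thm}

We now introduce the quantity that takes the place of the dimension.
For two points or multi-indices, we write $x\sim_s x'$ if they agree in all coordinates except possibly the $s$-th.

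\begin{definition}\label{def:coupling}
A \emph{selector} of a $q$-separated set $\Omega$ is a Borel map $\Phi\colon\T^d\to\T^d$ with $\Phi(x)=t$ for all $t\in\Omega$ and $x\in Q_t$.
We say that $\Omega$ has \emph{coupling at most $\Delta$} if some selector satisfies
\begin{equation}\label{eq:coupling}
\sum_{j\ne s}\min\left\{1,\frac{\wrap{\Phi_j(x)-\Phi_j(x')}}{q}\right\}\le\Delta
\qquad\text{for all $s$ and all } x\sim_s x'.
\end{equation}
\end{definition}

The notion refers to the chosen value of $q$, which may be smaller than the minimal distance of the nodes.
A selector need not be continuous, and outside the cubes $Q_t$ its values need not be nodes.
The next statement bounds the coupling directly from the nodes.
The best bound available from part ii) is the value of a linear program.

\begin{proposition}\label{prop:coupling}
The coupling has the following properties.
\begin{enumerate}
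\item Every $q$-separated set has coupling at most $d-1$.
Subsets and Cartesian products of $q$-separated sets with coupling at most $\Delta$ have coupling at most $\Delta$.
\item Let $\Omega$ be $q$-separated and let $\omega_{js}\ge0$, $j\neq s$, be such that
\begin{equation}\label{eq:pairwise}
\wrap{t_j-t'_j}\le q\sum_{s:\ \wrap{t_s-t'_s}\ge q}\omega_{js}
\qquad\text{whenever } t,t'\in\Omega \text{ and } \wrap{t_j-t'_j}<q.
\end{equation}
Then $\Omega$ has coupling at most $\max_s\sum_{j\ne s}\omega_{js}$.
\item Let $L\ge2$ be an integer, $0\le\gamma<1/2$, and $\varphi\colon\{0,\dots,L-1\}^d\to[-\gamma,\gamma]^d$.
The nodes $(n+\varphi(n))/L$ are $q$-separated for $q=(1-2\gamma)/L$ and have coupling at most
\[
\max_s\ \max_{n\sim_s n'}\ \sum_{j\ne s}\min\left\{1,\frac{|\varphi_j(n)-\varphi_j(n')|}{1-2\gamma}\right\}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Since the cubes $Q_t$ are disjoint, selectors exist, and the sum in \eqref{eq:coupling} has $d-1$ terms.
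A selector of a set is a selector of each subset, and the product of selectors is a selector of the Cartesian product.
This gives i).

For ii) we use McShane's extension formula \cite{Mc1934}.
Let $[a]\in[-1/2,1/2)$ be the representative of $a\in\T$, and for $x\in\T^d$ let $\Omega_j(x):=\{t\in\Omega:\wrap{t_j-x_j}<q/2\}$.
We set $\Phi_j(x):=x_j$ if $\Omega_j(x)$ is empty, and otherwise
\[
\Phi_j(x):=x_j+\min_{t\in\Omega_j(x)}\Bigg([t_j-x_j]+q\sum_{s:\ \wrap{x_s-t_s}\ge q/2}\omega_{js}\Bigg).
\]
If $x\sim_s x'$ and $j\ne s$, then $\Omega_j(x)=\Omega_j(x')$ and hence $\wrap{\Phi_j(x)-\Phi_j(x')}\le q\omega_{js}$.
Now let $x\in Q_t$.
The term of $t$ in the minimum is $[t_j-x_j]$.
For any other $t'\in\Omega_j(x)$ we have
\[
\big|[t_j-x_j]-[t'_j-x_j]\big|=\wrap{t_j-t'_j}<q,
\]
and $\wrap{t_s-t'_s}\ge q$ implies $\wrap{x_s-t'_s}\ge q/2$.
By \eqref{eq:pairwise}, the term of $t'$ is at least $[t_j-x_j]$.
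Thus $\Phi(x)=t$.

For iii), the cube around $(n+\varphi(n))/L$ lies in the cell $(n+[-1/2,1/2)^d)/L$, and we map the whole cell to this node.
\end{proof}

\begin{example}\label{ex:coupling}
Subsets of products of $q$-separated univariate sets have coupling zero.
If any two nodes are at distance at least $q$ in at least $\ell$ coordinates, then $\omega_{js}=1/\ell$ satisfies \eqref{eq:pairwise}, and the coupling is at most $(d-1)/\ell$.
In part iii), the coupling is at most $\ell$ if changing one index changes at most $\ell$ other components of $\varphi$.
These components may depend on $n$, and a single component may depend on all indices.
\end{example}

Table~\ref{tab:comparison} compares the previous bounds with those proven in the next section.

\begin{table}[ht]
\centering
\begin{tabular}{l||c|c}
 & condition & $\smin(A)\ge$\\
\hline\hline
\cite[Thm.~4.2]{KuNaSt2022}, $N$ even, $d\ge2$ & $qN>4d$ & $0.9\,N^{d/2}$\\
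\hline
\cite[Cor.~2.5]{KuMoPeOh2018} & $q(N-1)>3+2\log d$ & is positive\\
\hline
\cite[Thm.~3.5]{KuNaSt2022} & $q(N-1)\ge4.5+2.6\log d$ & $\dfrac{(N-1)^{d/2}}{5.6^{d}(1+\log d)^{d/4}}$\\
\hline
Corollary~\ref{cor:main} i) & $qN\ge11+1.6\log(1+\Delta)$ & is positive\\
\hline
Corollary~\ref{cor:main} ii) & $qN\ge22+3.1\log(1+\Delta)$ & $(N/3)^{d/2}$
\end{tabular}
\caption{Lower bounds for $q$-separated nodes. The last two rows assume coupling at most $\Delta$, and $1+\Delta=d$ is always admissible.}
\label{tab:comparison}
\end{table}

\section{Main result via the inversion of product kernels}
\label{sec:main}

We construct Lagrange polynomials for the nodes by convolving bounded functions with a tensor product kernel.
If the kernel had no tails, the indicator functions of the cubes $Q_t$ would do.
A univariate tail of mass $\varepsilon$, however, leaves only the mass $(1-\varepsilon)^d$ in the cube, so that a perturbation argument needs $\varepsilon$ of order $1/d$.
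We instead invert the effect of the tails exactly.

\begin{lemma}\label{la:kernel}
Let $r\in\N$, $r\ge1$, and $\eta:=2\cdot14^{1-r}$.
There are nonnegative functions $k_0,\tau\in L^1(\T)$ with the following properties:
\begin{enumerate}
\item $k:=k_0+\tau$ is a trigonometric polynomial with frequencies $|\nu|\le2r/q$ and integral one,
\item $k_0(x)=0$ for $\wrap{x}\ge q/2$, and $\varepsilon:=\int_\T\tau\le\eta/6$,
\item $\norm{\tau(\cdot-a)-\tau(\cdot-b)}_{L^1}\le\eta\min\{1,\wrap{a-b}/q\}$ for all $a,b\in\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w(u):=(\sin u/u)^{2r}$, $Z:=\int_\R w$, and $g(x):=\frac{2\pi}{qZ}w(2\pi x/q)$.
The function $g$ has integral one, and its Fourier transform is supported in $[-2r/q,2r/q]$.
Let $k_0$ and $\tau$ be the periodizations of the parts of $g$ on $|x|<q/2$ and on $|x|\ge q/2$, respectively.
This gives i) and the first claim in ii).

For $|u|\le\sqrt{3/r}$ we have $w(u)\ge(1-u^2/6)^{2r}\ge1-ru^2/3$, so that $Z\ge4/\sqrt{3r}$.
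The maximum of $|\sin u/u|$ on $|u|\ge\pi$ is $0.2172\ldots<20^{-1/2}$, so that $w(u)\le20^{1-r}u^{-2}$ there.
Moreover, $\sqrt r\,20^{1-r}\le14^{1-r}$ follows by induction from $\sqrt2<10/7$.
Hence
\[
\varepsilon=\frac2Z\int_\pi^\infty w(u)\dd u\le\frac{\sqrt{3r}}{2\pi}\,20^{1-r}\le\frac\eta6 .
\]
On each interval $[\ell\pi,(\ell+1)\pi]$, $\ell\ge1$, the function $w$ vanishes at the endpoints and is log-concave, since $(\log w)''=2r(u^{-2}-\sin^{-2}u)<0$.
Its variation on this interval is thus twice its maximum.
The part of $g$ on $|x|\ge q/2$ therefore has total variation at most
\[
\frac{2\pi}{qZ}\cdot4\cdot20^{1-r}\sum_{\ell\ge1}\frac1{(\ell\pi)^2}
\le\frac{\pi\sqrt{3r}}{3q}\,20^{1-r}\le\frac\eta q .
\]
Periodization does not increase the $L^1$-norm, so the norm in iii) is at most $\eta\wrap{a-b}/q$.
It is also at most $2\varepsilon\le\eta$.
\end{proof}

The next lemma is the central step.
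Let $\mathcal B$ be the Banach space of bounded Borel functions on $\T^d$ with the supremum norm, and let $\norm{\rho}$ denote the total variation norm of a signed measure $\rho$ on $\T$.

\begin{lemma}\label{la:inversion}
For $x\in\T^d$ and $s=1,\dots,d$, let $\rho_{x,s}$ be a signed Borel measure on $\T$ that depends measurably on $x$ and satisfies $\rho_{x,s}(\T)=0$ and $\norm{\rho_{x,s}}\le\kappa$.
Suppose that for some $\delta<1/\e$
\begin{equation}\label{eq:local}
\norm{\rho_{x',s}}+\sum_{j\ne s}\norm{\rho_{x,j}-\rho_{x',j}}\le\delta
\qquad\text{for all $s$ and all } x\sim_s x'.
\end{equation}
Denote the unit mass at $a\in\T$ by $\mathbf e_a$.
Then the operator $U\colon\mathcal B\to\mathcal B$,
\[
(Uh)(x):=\int_{\T^d}h\ \mathrm d\bigotimes_{s=1}^d(\mathbf e_{x_s}+\rho_{x,s}),
\]
is invertible and $\norm{U^{-1}}\le(1+\e\kappa)^d$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]$, let $U_\theta$ be defined in the same way with the measures $\mu_{x,s}:=\mathbf e_{x_s}+\theta\rho_{x,s}$.
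This is a polynomial in $\theta$ whose coefficients are bounded operators, $U_0$ is the identity, and $U_1=U$.
For $a\in\T$, let $S_{s,a}$ be the substitution operator
\[
(S_{s,a}h)(x):=h(x_1,\dots,x_{s-1},a,x_{s+1},\dots,x_d).
\]
Whenever $U_\theta$ is invertible, we set
\[
m=m(\theta):=\sup_{s,a}\norm{U_\theta S_{s,a}U_\theta^{-1}}.
\]
Since $\norm{S_{s,a}}=1$, the function $m$ is finite and continuous on the relatively open set of these $\theta$, and $m(0)=1$.

Fix such a $\theta$.
For $I\subset\{1,\dots,d\}$ and $a\in\T^I$, let $S_{I,a}:=\prod_{s\in I}S_{s,a_s}$.
Conjugation respects products, so $\norm{U_\theta S_{I,a}h}\le m^{|I|}\norm{U_\theta h}$ for all $h\in\mathcal B$.
All measures $\mu_{x,s}$ have total mass one, and therefore
\begin{equation}\label{eq:substitution}
(U_\theta S_{I,a}h)(x)=\int h\ \mathrm d\Big(\bigotimes_{s\in I}\mathbf e_{a_s}\otimes\bigotimes_{s\notin I}\mu_{x,s}\Big).
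\end{equation}
Let $\lambda_1,\dots,\lambda_d$ be finite signed measures on $\T$.
We integrate \eqref{eq:substitution} over $a$ with respect to $\bigotimes_{s\in I}\lambda_s$ and sum over all $I$.
This yields, for every $x\in\T^d$,
\begin{equation}\label{eq:expansion}
\left|\int h\ \mathrm d\bigotimes_{s=1}^d(\mu_{x,s}+\lambda_s)\right|
\le\prod_{s=1}^d\big(1+m\norm{\lambda_s}\big)\,\norm{U_\theta h}.
\end{equation}

We apply \eqref{eq:expansion} twice.
First, the choice $\lambda_s=-\theta\rho_{x,s}$ turns the left hand side into $|h(x)|$, so that
\begin{equation}\label{eq:inverse}
\norm{U_\theta^{-1}}\le(1+m\kappa)^d.
\end{equation}
Second, let $x$, $s$ and $a$ be given, and let $x'$ arise from $x$ by replacing $x_s$ with $a$.
We use \eqref{eq:expansion} at the point $x'$ with
\[
\lambda_s=-\theta\rho_{x',s},\qquad\lambda_j=\theta(\rho_{x,j}-\rho_{x',j}),\quad j\ne s.
\]
Then $\mu_{x',s}+\lambda_s=\mathbf e_a$, and $\mu_{x',j}+\lambda_j=\mu_{x,j}$ for $j\ne s$ because $x'_j=x_j$.
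By \eqref{eq:substitution}, the left hand side equals $|(U_\theta S_{s,a}h)(x)|$.
By \eqref{eq:local}, the right hand side is at most $\e^{\delta m}\norm{U_\theta h}$.
Since $x$, $s$, $a$ and $h$ are arbitrary, we obtain
\begin{equation}\label{eq:bootstrap}
m\le\e^{\delta m}.
\end{equation}
As $\delta<1/\e$, this excludes the value $m=\e$.

Let $J$ be the set of all $\theta\in[0,1]$ for which $U_\theta$ is invertible and $m(\theta)\le\e$.
It contains $0$.
It is relatively open, since $m<\e$ on $J$ by \eqref{eq:bootstrap}.
It is closed, since by \eqref{eq:inverse} the inverses are uniformly bounded on $J$, so that $U_\theta$ is invertible at every limit point of $J$, where $m$ is then continuous.
Thus $J=[0,1]$, and \eqref{eq:inverse} for $\theta=1$ is the assertion.
\end{proof}

\begin{thm}\label{thm:main}
Let $\Omega\subset\T^d$ be $q$-separated with coupling at most $\Delta$, and let $r$ be an integer with
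\[
14^{r-1}\ge6(1+\Delta).
\]
If $qN>4r$, then the Vandermonde matrix \eqref{eq:A} satisfies
\[
\smin(A)\ge\left(1+2\cdot14^{1-r}\right)^{-d}\left(N-\frac{4r}q\right)^{d/2}.
\]
\end{thm}

\begin{proof}
Let $\Phi$ be a selector satisfying \eqref{eq:coupling}, and let $k=k_0+\tau$, $\varepsilon$ and $\eta$ be as in Lemma~\ref{la:kernel}.
We define
\[
\rho_{x,s}:=\tau(y-\Phi_s(x))\dd y-\varepsilon\,\mathbf e_{x_s}.
\]
These measures have total mass zero and norm at most $\kappa:=2\varepsilon\le\eta/3$.
If $x\sim_s x'$ and $j\ne s$, the point masses in $\rho_{x,j}-\rho_{x',j}$ cancel.
By Lemma~\ref{la:kernel} iii) and \eqref{eq:coupling}, the left hand side of \eqref{eq:local} is at most $\eta(1+\Delta)\le1/3<1/\e$.
Lemma~\ref{la:inversion} shows that the associated operator $U$ is invertible with $\norm{U^{-1}}\le B:=(1+\eta)^d$.

For $h\in\mathcal B$, let
\[
(Kh)(x):=\int_{\T^d}h(y)\prod_{s=1}^dk(y_s-x_s)\dd y.
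\]
This is a trigonometric polynomial with frequencies in $\{-n,\dots,n\}^d$, where $n:=\lfloor2r/q\rfloor$, and $\norm{Kh}\le\norm h$.
For $t\in\Omega$, let $\pi_t$ be the probability measure on $Q_t$ with density $\prod_s\big(k_0(x_s-t_s)/(1-\varepsilon)\big)$.
On $Q_t$ we have $\Phi(x)=t$, so the measure
\[
\mathbf e_{x_s}+\rho_{x,s}=(1-\varepsilon)\,\mathbf e_{x_s}+\tau(y-t_s)\dd y
\]
depends on $x$ only through $x_s$.
Its average with respect to $\pi_t$ is $k(y-t_s)\dd y$.
Since $\pi_t$ is a product measure, Fubini's theorem gives
\begin{equation}\label{eq:average}
(Kh)(t)=\int_{Q_t}Uh\dd\pi_t,\qquad t\in\Omega,\ h\in\mathcal B.
\end{equation}
Now let $f_t:=KU^{-1}\chi_t$, where $\chi_t$ is the indicator function of $Q_t$.
The cubes are disjoint, so \eqref{eq:average} shows that $f_t(t)=1$ and that $f_t$ vanishes at all other nodes.
For the same reason, $\norm{\sum_tc_tf_t}\le B\max_t|c_t|$ for all $c\in\C^\Omega$, which means that
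\begin{equation}\label{eq:lebesgue}
\sum_{t\in\Omega}|f_t(x)|\le B,\qquad x\in\T^d.
\end{equation}

It remains to pass from Lagrange polynomials to the smallest singular value, for which we use the usual duality argument, cf.~\cite{LiLi2021}.
Let $N':=N-2n\ge N-4r/q>0$ and
\[
D(x):=\prod_{s=1}^d\frac1{N'}\sum_{\ell=n}^{n+N'-1}\e^{2\pi\ii\ell x_s},
\qquad D(0)=1,\quad\norm D_{L^2}^2=(N')^{-d}.
\]
For $u\in\C^\Omega$, the polynomial $p(x):=\sum_tu_tf_t(x)D(x-t)$ has frequencies in $\{0,\dots,N-1\}^d$ and takes the value $u_t$ at each node $t$.
Its coefficient vector $\hat p$ thus satisfies $A\hat p=u$.
The Cauchy--Schwarz inequality and \eqref{eq:lebesgue} give $|p(x)|^2\le B^2\sum_t|u_t|^2|D(x-t)|^2$, and hence $\norm{\hat p}_2\le B(N')^{-d/2}\norm u_2$.
Finally,
\[
\norm u_2^2=\langle A\hat p,u\rangle\le\norm{\hat p}_2\norm{A^*u}_2\le B(N')^{-d/2}\norm u_2\norm{A^*u}_2
\]
yields the result.
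\end{proof}

\begin{corollary}\label{cor:main}
Let $\Omega\subset\T^d$ be $q$-separated with coupling at most $\Delta$.
\begin{enumerate}
\item If $qN\ge11+1.6\log(1+\Delta)$, then $A$ has rank $M$.
\item If $qN\ge22+3.1\log(1+\Delta)$, then $\smin(A)\ge(N/3)^{d/2}$.
\item If $qN>c:=12+1.6\log\max\{1+\Delta,qN\}$, then
\[
\smin(A)\ge\left(N-\frac cq\right)^{d/2}
\qquad\text{and}\qquad
\cond(A)\le\left(\frac{qN+1}{qN-c}\right)^{d/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $Y\ge1$, the integer $r:=1+\lceil\log(6Y)/\log14\rceil$ satisfies
\[
r\ge2,\qquad14^{r-1}\ge6Y,\qquad4r<10.8+1.52\log Y.
\]
Theorem~\ref{thm:main} with $Y=1+\Delta$ gives i).
It also gives ii), since then $N-4r/q\ge N/2$ and $(1+2\cdot14^{1-r})^{-2}\ge(7/8)^2>2/3$.
For iii), we take $Y=\max\{1+\Delta,qN\}$ and estimate
\[
\left(1+2\cdot14^{1-r}\right)^{-2}\left(N-\frac{4r}q\right)
\ge\left(1-\frac1{qN}\right)\left(N-\frac{4r}q\right)
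\ge N-\frac{4r+1}q\ge N-\frac cq.
\]
The bound for the condition number follows with Theorem~\ref{thm:known} i).
\end{proof}

\begin{remark}\label{rem:main}
Equispaced nodes have coupling zero.
By Theorem~\ref{thm:known} ii), the bound in Corollary~\ref{cor:main} iii) would be false with any constant $c<1$, so an exponential dependence on $d$ is unavoidable for fixed noninteger $qN$.

As a concrete case, let $\varphi_j(n)$ in Proposition~\ref{prop:coupling} iii) be an arbitrary function of $n_{j-1}$, $n_j$ and $n_{j+1}$, with the positions taken modulo $d$.
Each coordinate of the nodes can take $L^3$ values, and in general the set is not a product.
The coupling is at most two, so $r=3$ is admissible, and $qN>12$ gives full rank in every dimension.

Finally, Corollary~\ref{cor:main} i) can replace the rank condition in the proof of \cite[Cor.~2.10]{KuMoPeOh2018}.
The multivariate Prony method studied there thus identifies every $q$-separated support with coupling at most $\Delta$ from the trigonometric moments of order $n$ as soon as $nq\ge11+1.6\log(1+\Delta)$.
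\end{remark}

\section{Further results}
\label{sec:further}

For small perturbations of a grid, no oversampling is needed.
We use partial derivatives in place of the substitution operators and combine the argument of Lemma~\ref{la:inversion} with the power series expansion of Duffin and Eachus \cite{DuEa1942}.
In contrast to Definition~\ref{def:coupling}, the oscillation of each component is now maximized before the sum is taken.

\begin{thm}\label{thm:kadec}
Let $\mathcal I=\{0,\dots,N-1\}^d$ or $\mathcal I=\Z^d$, and let $\varphi\colon\mathcal I\to\R^d$ satisfy
\[
\delta:=\max_s\sum_{j=1}^d\omega_{js}\le\frac1{11},
\qquad\text{where}\quad
\omega_{js}:=\sup_{n\sim_s n'}|\varphi_j(n)-\varphi_j(n')|.
\]
\begin{enumerate}
\item In the first case, the square Vandermonde matrix \eqref{eq:A} with the nodes $(n+\varphi(n))/N$ is invertible and
\[
\e^{-\pi\delta d}N^{d/2}\le\smin(A)\le\smax(A)\le\e^{\pi\delta d}N^{d/2}.
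\]
\item In the second case, the functions $\xi\mapsto\e^{2\pi\ii\xi\cdot(n+\varphi(n))}$, $n\in\Z^d$, form a Riesz basis of $L^2([-\frac12,\frac12]^d)$ with bounds $\e^{-2\pi\delta d}$ and $\e^{2\pi\delta d}$.
\end{enumerate}
\end{thm}

\begin{proof}
Any two values of $\varphi_j$ differ by at most $\sum_s\omega_{js}$, and adding a constant vector to $\varphi$ does not affect the claims.
We may therefore assume that $\sum_j\sup|\varphi_j|\le\delta d/2$.

In the first case, let $H$ be the $L^2$-space of the uniform probability measure on the $N^d$ points $\xi$ with $\xi_s=(\nu_s-\frac{N-1}2)/N$, $\nu\in\mathcal I$.
In the second case, let $H:=L^2([-\frac12,\frac12]^d)$.
For a bounded function $\psi\colon\mathcal I\to\R^d$, we define $V[\psi]\colon H\to\ell^2(\mathcal I)$ by
\[
(V[\psi]v)(n):=\int v(\xi)\,\e^{2\pi\ii\xi\cdot(n+\psi(n))}\dd\xi,
\]
where we integrate with respect to the measure underlying $H$.
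The operator $V[0]$ is unitary.
Let $X_s$ be multiplication by $2\xi_s$ on $H$, so that $\norm{X_s}\le1$.
In multi-index notation, the exponential series gives
\begin{equation}\label{eq:taylor}
V[\psi+\zeta]=\sum_{\alpha\in\N_0^d}\frac{(\pi\ii)^{|\alpha|}}{\alpha!}\diag(\zeta^\alpha)\,V[\psi]\,X^\alpha
\end{equation}
for bounded $\psi$ and $\zeta$, with convergence in the operator norm.
In particular, $V_\theta:=V[\theta\varphi]$ is bounded and depends analytically on $\theta$.
In the first case, $V_1$ agrees with $N^{-d/2}A$ up to unitary factors.
In both cases, it suffices to show that $V_1$ is invertible and $\norm{V_1^{\pm1}}\le\e^{\pi\delta d}$.

Whenever $V_\theta$ is invertible, we set $D_s:=V_\theta X_sV_\theta^{-1}$ and $m(\theta):=\max_s\norm{D_s}$.
We claim that
\begin{equation}\label{eq:improve}
\theta\in[0,1]\ \text{ and }\ m(\theta)\le2\qquad\text{imply}\qquad m(\theta)<2.
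\end{equation}
Fix $s$, and let $\bar\varphi_j(n)$ be the midpoint between the infimum and the supremum of $\varphi_j$ on the line $\{n':n'\sim_s n\}$.
Then $\bar\varphi$ does not depend on $n_s$, and $|\bar\varphi_j-\varphi_j|\le\omega_{js}/2$.
The operator $G_s:=V[0]X_sV[0]^{-1}$ has norm at most one.
Since $V[0]$ is a tensor product, $G_s$ acts on the index $n_s$ only, and hence it commutes with every $\diag(\bar\varphi^\alpha)$.
Using \eqref{eq:taylor} with $\psi=0$ and $\zeta=\theta\bar\varphi$, we obtain
\begin{equation}\label{eq:intertwine}
V[\theta\bar\varphi]\,X_s=G_s\,V[\theta\bar\varphi].
\end{equation}
Using \eqref{eq:taylor} with $\psi=\theta\varphi$ and $\zeta=\theta(\bar\varphi-\varphi)$, we obtain $V[\theta\bar\varphi]=EV_\theta$ with
\[
E:=\sum_{\alpha\in\N_0^d}\frac{(\pi\ii)^{|\alpha|}}{\alpha!}\diag(\zeta^\alpha)D^\alpha,
\qquad
\norm{E-I}\le\exp\Big(\frac{\pi m(\theta)}2\sum_j\omega_{js}\Big)-1\le\e^{\pi/11}-1<\frac13.
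\]
Now \eqref{eq:intertwine} reads $ED_s=G_sE$, and therefore
\[
\norm{D_s}\le\norm{E^{-1}}\norm E<\frac{1+1/3}{1-1/3}=2.
\]
This proves \eqref{eq:improve}.

Let $\theta^*$ be the supremum of all $\theta_0\in[0,1]$ such that $V_\theta$ is invertible with $m(\theta)\le2$ on $[0,\theta_0]$.
It is positive because $m(0)\le1$.
For $\theta<\theta^*$, we have
\[
\frac{\mathrm d}{\mathrm d\theta}V_\theta=\Big(\pi\ii\sum_j\diag(\varphi_j)D_j\Big)V_\theta,
\]
and the operator in brackets has norm at most $\pi\delta d$.
Gr\"onwall's inequality gives $\norm{V_\theta^{\pm1}}\le\e^{\pi\delta d\theta}$.
Hence $V_{\theta^*}$ is invertible and satisfies the same bounds, and $m(\theta^*)\le2$.
By \eqref{eq:improve} we even have $m(\theta^*)<2$, so continuity forces $\theta^*=1$.
\end{proof}

Theorem~\ref{thm:kadec} applies to product perturbations $\varphi_j(n)=\varphi_j(n_j)$ with $|\varphi_j|\le1/22$ and to arbitrary perturbations with $|\varphi_j|\le1/(22d)$.
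Up to the values of the constants, it thus contains the product case of \cite{FaZa1995,SuZh1999} and the condition $|\varphi_j|<\log2/(\pi d)$ of \cite{Ba2010}.
It also allows perturbations with $|\varphi_j|\le1/(22\ell)$ in every dimension if at most $\ell$ components depend on any given index.
Tensor products show that the exponential dependence of the bounds on $d$ cannot be avoided.

The sum in the hypothesis cannot be relaxed to a sum of higher powers.
For $N\ge2$, let
\[
\varphi_j(n):=\frac{(n_1+\dots+n_d)\bmod N}{(N-1)\,d},\qquad j=1,\dots,d.
\]
Every node $t=(n+\varphi(n))/N$ then satisfies $(N-1)(t_1+\dots+t_d)\in\Z$.
The columns $\nu=(0,\dots,0)$ and $\nu=(N-1,\dots,N-1)$ of $A$ coincide, and $A$ is singular.
Here $\omega_{js}=1/d$, so that $\delta=1$, while $\sum_j\omega_{js}^p=d^{1-p}\to0$ as $d\to\infty$ for every $p>1$.

\end{document}
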